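# SLOPE and the Influence Function: A Short Proof by Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conclusions carried from a source population to a target population rest on conditional exchangeability, which the data cannot check. Miao, Zhao and Kang (2025) measure the local effect of violating it by a derivative called SLOPE. Their main theorem states that SLOPE is the average conditional covariance between the outcome and Hampel's influence function. Their proof computes the derivative of a path of measures and passes a linear map through an integral of point masses. We give a proof that does neither. Averaging the influence function over a random sample reduces a Hadamard differentiable estimand to a mean, and the quotient rule finishes the calculation. We also justify an exchange of limits that the original proof takes for granted, with no added moment or domination condition. The theorem's other case, for Z-estimands, is false under its printed condition. We give counterexamples and prove that case in a few lines under a repaired condition.

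*Keywords:* Generalizability; Sensitivity analysis; Influence function; Exponential tilting; Glivenko–Cantelli theorem

## 1 Introduction

### 1.1 Background and Overview

In a generalization study, an outcome $O$ and covariates $X$ are recorded in a source population $P$, while only $X$ is recorded in a target population $Q$. If the two populations share the law of $O$ given $X$, the target distribution is $Q^0=P_{O\mid X}\times Q_X$. To examine departures from this assumption, Miao, Zhao and Kang (2025), henceforth MZK, tilt each conditional law by $\exp(\gamma O)$ to obtain a distribution $Q^\gamma$. They define the SLOPE of an estimand $\psi$ as the derivative of $\psi(Q^\gamma)$ at $\gamma=0$. Their Theorem 3 expresses SLOPE through the influence function (IF) of $\psi$. It is the general formula behind their results for means, quantiles and regression coefficients.

This paper gives a simpler proof of that theorem. Let $L$ be the Hadamard derivative of $\psi$ at $Q^0$, and let $E_\gamma$ denote expectation under $Q^\gamma$. The proof consists of three equalities:

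$$
\mathrm{SLOPE}
=\lim_{\gamma\to0}\frac{L(Q^\gamma-Q^0)}{\gamma}
=\frac{d}{d\gamma}E_\gamma(\mathrm{IF})\Big|_{\gamma=0}
=E_{Q_X}\{\mathrm{Cov}(\mathrm{IF},O\mid X)\}.
$$

The first is the definition of $L$, the second is the law of large numbers, and the third is the quotient rule at each value of $X$.

Three points describe the scope of the result.

First, the argument removes the two function-space calculations in MZK's proof. That proof identifies the derivative of $\gamma\mapsto Q^\gamma$ as a signed measure. It then writes this measure as a function-valued integral of point masses and moves $L$ inside the integral. Here the derivative of the path is never computed, and $L$ is moved only through a finite sum.

Second, the Hadamard case is proved in full. Both proofs move a limit through the average over $X$. MZK do so by integrating a pointwise Taylor remainder, which is not valid in general (Example 1). We show that their Hadamard conditions already justify the exchange. Steps 1 and 2 of our proof replace their whole argument, and Step 3 supplies this missing justification.

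Third, the Z-estimand case cannot be proved as printed, because it is false (Examples 1 and 2). MZK intend their condition to permit differentiation under the integral sign, but it does not. We prove this case under a condition that states the intended property.

### 1.2 Prior Works

The closest work is Section H.2 of MZK, which contains the only proof of the theorem that we know. It treats the Hadamard case and gives no separate argument for Z-estimands. Both that proof and ours rest on the classical principle that a pathwise derivative is the inner product of an influence function with a score (Newey, 1994; Ichimura and Newey, 2022). Our treatment of Z-estimands is the usual linearization of an estimating equation (van der Vaart, 1998, Chapter 5).

The sampling step also has precedents. Evaluating a derivative at an empirical distribution is the starting point of the von Mises calculus (Fernholz, 1983; van der Vaart, 1998, Chapter 20). Huber (1981, Section 2.5) represents the Fréchet derivative of a weakly continuous functional as an integral. Hoffmann-Jørgensen (1985) and Talagrand (1987) relate strong laws in non-separable spaces to weak integrability, and our Step 1 is an elementary instance of that relation. We claim no novelty for this device itself.

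Finally, the existence of an IF does not by itself give an integral representation of the derivative. Fernholz (1983) and Cerreia-Vioglio et al. (2024) show this with functionals that depend on the jumps of a distribution. Example 3(a) uses the same idea.

### 1.3 Organization of Paper and Notation

Section 2 gives the model and the conditions, and Section 3 states the theorem. Section 4 explains the form of the conditions, and Section 5 concludes. The proof of the theorem is Appendix A. Appendix B verifies the side remarks and examples.

Write $Z=(O,X)\in\mathbb R^{1+d}$, $E=E_0$, $\mu(X)=E(O\mid X)$ and $R=O-\mu(X)$. The point mass at $z$ is $\delta_z$. We identify a distribution with its cumulative distribution function (c.d.f.). This is an element of $\ell^\infty$, the space of bounded functions on $\mathbb R^{1+d}$ with the supremum norm $\|\cdot\|$.

Besides the strong law and dominated convergence, the proof uses two textbook results.

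- *Glivenko–Cantelli.* The empirical distribution $G_n$ of an i.i.d. sample from any distribution $G$ on $\mathbb R^{1+d}$ satisfies $\|G_n-G\|\to0$ almost surely (van der Vaart, 1998, Chapter 19).
- *Vitali.* If a uniformly integrable sequence of random variables converges almost surely, then its limit is integrable and the means converge to the mean of the limit.

## 2 Setup

### 2.1 Sensitivity Model, SLOPE and the Influence Function

As in MZK, $Q_X$ is absolutely continuous with respect to $P_X$, and $E(e^{\gamma O}\mid X)<\infty$ almost surely for each $\gamma$. The exponential tilting model (Robins et al., 2000) is

$$
dQ^\gamma=w_\gamma\,dQ^0,\qquad w_\gamma(o,x)=\frac{e^{\gamma o}}{E(e^{\gamma O}\mid X=x)}.
$$

Every $Q^\gamma$ has covariate distribution $Q_X$. SLOPE and the IF of Hampel (1974) are the limits

$$
\mathrm{SLOPE}(Q^0,\psi)=\lim_{\gamma\to0}\frac{\psi(Q^\gamma)-\psi(Q^0)}{\gamma},
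\qquad
\mathrm{IF}(z)=\lim_{t\downarrow0}\frac{\psi\{(1-t)Q^0+t\delta_z\}-\psi(Q^0)}{t}.
$$

### 2.2 Regularity Conditions

The first condition spells out Conditions 2 and 3 of MZK.

**Condition H (Hadamard Differentiability).**

(a) $D_\gamma=(Q^\gamma-Q^0)/\gamma$ converges in $\ell^\infty$ to some $D$ as $\gamma\to0$.

(b) There is a continuous linear map $L$ on $\ell^\infty$ such that

$$
\{\psi(Q^0+t_nH_n)-\psi(Q^0)\}/t_n\to L(H)
$$

whenever $t_n\to0$, $H_n\to H$, and $Q^0+t_nH_n$ lies in the domain of $\psi$. Here $H$ is either $D$ or $\delta_z-Q^0$ with $z$ in the support of $Q^0$.

**Remark 1 (Conventions).** As in MZK's proof, one map $L$ serves for both kinds of direction. MZK index $\ell^\infty$ by the support of $Q^0$ in their definitions and by measurable sets in their proof. We use the standard norm on c.d.f.s, which agrees with the former choice whenever the support is a product set. Example 3 shows that the theorem can fail under either of the other two readings.

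A Z-estimand $\psi(G)$ is the solution $\theta$ of $\int s(z,\theta)\,dG(z)=0$. Put $\theta_0=\psi(Q^0)$ and $s_0=s(\cdot,\theta_0)$. Condition 1 of MZK asks that:

- $E_\gamma(s_0\mid X)$ be bounded for $\gamma$ near zero, and $E(s_0R)$ exist;
- $s(Z,\cdot)$ have a derivative $\dot s$ almost everywhere;
- $E\{\dot s(Z,\theta_0)\}$ exist and be non-singular.

According to their Section A.2, these requirements are meant to permit differentiation under the integral sign and to make the IF exist. We state the needed properties directly.

**Condition Z (Repaired Condition for Z-Estimands).**

(a) The map $m(\gamma,\theta)=E_\gamma\{s(Z,\theta)\}$ is differentiable at $(0,\theta_0)$, with $\partial_\gamma m=E(s_0R)$ and with $A=\partial_\theta m$ non-singular.

(b) For $Q^0$-almost every $z$, the map $s(z,\cdot)$ is continuous at $\theta_0$.

(c) $\psi(Q^\gamma)\to\theta_0$ as $\gamma\to0$. For $Q^0$-almost every $z$, $\psi\{(1-t)Q^0+t\delta_z\}\to\theta_0$ as $t\downarrow0$.

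Part (b) is implied by the existence of $\dot s(Z,\theta_0)$, which MZK assume. Part (c) is necessary for SLOPE and the IF to exist. The substantive repair is part (a). It follows from MZK's condition together with an integrable Lipschitz bound (Section B.2).

## 3 Relationship Between SLOPE and the Influence Function

**Theorem 1 (MZK, Theorem 3, with Case (i) Repaired).** *Assume either that (i) $\psi$ is a Z-estimand satisfying Condition Z, or that (ii) Condition H holds. Then SLOPE exists, the IF exists $Q^0$-almost everywhere, and*

$$
\mathrm{SLOPE}(Q^0,\psi)=E_{Q_X}\Big(E_{P_{O\mid X}}\big[\mathrm{IF}(O,X)\{O-\mu(X)\}\mid X\big]\Big).\tag{1}
$$

In words, $\psi$ responds to a small tilt exactly as the mean of its IF does, and a mean responds through its conditional covariance with $O$. The estimand may be vector-valued. In case (ii), no unconditional moment of $O$ or $R$ is assumed, and the existence of the outer expectation in (1) is part of the conclusion.

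## 4 Further Insights and Results

### 4.1 Why the Condition for Z-Estimands Needs Repair

In the next two examples, $P_X=Q_X$, Condition 1 of MZK holds, and both sides of (1) are finite. Nevertheless, the two sides differ. Let $\operatorname{expit}(u)=1/(1+e^{-u})$.

**Example 1 (Differentiation in $\gamma$).** Let $X$ be uniform on $(-1,1)$ and put $p(x)=\operatorname{expit}(-1/x)$. Given $X$, let $Y$ be Bernoulli with mean $p(X)$, and set $O=\{Y-p(X)\}/X^2$. Take $s(z,\theta)=1(o>0)-\theta$, so that $\psi$ is the probability of a positive outcome. Then SLOPE exceeds the right side of (1) by $1/2$.

Here $s_0$ is bounded and $O$ has moments of all orders. The discrepancy comes from the units with $X$ between $0$ and $\gamma$. They form a fraction $|\gamma|/2$ of the population, and the tilt reverses nearly all of their outcomes. An expansion in $\gamma$ at fixed $X$ misses them.

**Example 2 (Joint Differentiability).** Let $X$ be constant and let $O$ be uniform on $(-1,1)$. Take $s(o,\theta)=o-\theta+r(o,\theta)$, where $r(o,0)=0$ and

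$$
r(o,\theta)=\operatorname{sign}(o)\,1(1-|\theta|<|o|<1)/|\theta|\qquad(\theta\ne0).
$$

Both partial derivatives of $m$ have the values expected from differentiating under the integral sign. Yet SLOPE is $4/3$, and the right side of (1) is $1/3$.

Thus neither the value of $\partial_\gamma m$ nor the joint differentiability can be dropped from Condition Z(a).

### 4.2 Why the Norm Matters

**Example 3 (Other Readings of $\ell^\infty$).** Condition H does not imply (1) if distributions are compared by either

(a) the supremum over all Borel sets, or

(b) the supremum of their c.d.f.s over the support of $Q^0$ only.

Part (a) shows that linearity and continuity of $L$, which are the reasons MZK give, do not suffice to move $L$ inside an integral of point masses. Some property of the norm is needed, and the Glivenko–Cantelli theorem supplies it.

## 5 Discussion

Formula (1) combines a fact about the estimand with a fact about the sensitivity model. The fact about the estimand is that its derivative is the mean of its IF, and this does not involve the tilt. The model enters through its conditional score $O-\mu(X)$ and through the exchange of limits.

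For the general tilts $\rho(O,X,\gamma)$ in Theorem 4 of MZK, the proof of case (i) is unchanged. One replaces $R$ by $\dot\rho(O,X,0)-E\{\dot\rho(O,X,0)\mid X\}$ in Condition Z and in (1). In case (ii), our justification of the exchange uses monotonicity of the exponential tilt in $O$. We have not determined which other tilts allow it without a domination condition.

# Appendix

## A Proof of Theorem 1

### A.1 Hadamard Differentiable Estimands

Working one coordinate at a time, we may take $\psi$ to be scalar. Put $f(z)=L(\delta_z-Q^0)$. Then $|f|\le\|L\|$, and $f=\mathrm{IF}$ on the support of $Q^0$ by Condition H(b). Formula (1) presupposes that this function is measurable, and Section B.1 shows that it always is. We will use the bound

$$
|e^{\gamma u}-1|\le|\gamma|e^{|u|}\qquad(|\gamma|\le1).\tag{2}
$$

**Step 1: Sample.** Let $G$ be any distribution, and let $G_n$ be the empirical distribution of an i.i.d. sample $Z_1,\dots,Z_n$ from $G$. By linearity, $L(G_n-Q^0)=n^{-1}\sum_i f(Z_i)$. Let $n\to\infty$, using Glivenko–Cantelli on the left and the strong law on the right. This gives

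$$
L(G-Q^0)=\int f\,dG.\tag{3}
$$

**Step 2: Differentiate a conditional mean.** Condition H gives $\mathrm{SLOPE}=L(D)=\lim_{\gamma\to0}L(D_\gamma)$. Applying (3) to $Q^\gamma$ and to $Q^0$, we obtain

$$
\mathrm{SLOPE}=\lim_{\gamma\to0}E\{g_\gamma(X)\},\qquad
g_\gamma(X)=\frac{E_\gamma(f\mid X)-E(f\mid X)}{\gamma}.
$$

Now $E_\gamma(f\mid X)=E(fe^{\gamma O}\mid X)/E(e^{\gamma O}\mid X)$. Since $E(e^{|O|}\mid X)<\infty$, the bound (2) allows us to differentiate the numerator and denominator under the integral sign. By the quotient rule, almost surely,

$$
g_\gamma(X)\to E(fO\mid X)-E(f\mid X)\mu(X)=E(fR\mid X).
$$

This proves (1) once the limit is passed through the average over $X$. That is immediate if $O$ is bounded or $X$ takes finitely many values. Step 3 covers the general case.

**Step 3: Exchange the limit and the average.** Restrict $\gamma$ to any sequence in $[-1,1]\setminus\{0\}$ tending to zero. By Vitali's theorem, it suffices to show that the $g_\gamma(X)$ are uniformly integrable. Put

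$$
h_\gamma(t,x)=E\Big\{\frac{1-w_\gamma}{\gamma}\,1(O\le t)\,\Big|\,X=x\Big\}.
$$

The functions $t\mapsto E\{h_\gamma(t,X)\}=-D_\gamma(t,\infty)$ vanish at $\pm\infty$ and converge uniformly by Condition H(a). Hence, given $\varepsilon>0$, there is a $K$ such that all of them are at most $\varepsilon$ for $|t|\ge K$.

For fixed $\gamma$ and $x$, write $w_\gamma=e^{\gamma(o-c)}$. Then $(1-w_\gamma)/\gamma$ has the sign of $c-o$. So $h_\gamma(\cdot,x)$ rises from zero until $c$ and then falls back to zero; in particular, it is non-negative. If $|c|>K$, it is monotone on $[-K,K]$. If $|c|\le K$, then $|1-w_\gamma|/|\gamma|\le e^{2K}$ on $[-K,K]$ by (2). In both cases,

$$
h_\gamma(t,x)\le h_\gamma(-K,x)+h_\gamma(K,x)+e^{2K}\qquad(|t|\le K).
$$

For a Borel set $B$, apply (3) to the distribution that equals $Q^\gamma$ on $\{X\in B\}$ and $Q^0$ elsewhere. Its c.d.f. at $(t,u)$ differs from that of $Q^0$ by $-\gamma E\{h_\gamma(t,X)1(X\in B,\,X\le u)\}$. Therefore

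$$
\big|E\{g_\gamma(X)1_B(X)\}\big|
\le\|L\|\sup_tE\{h_\gamma(t,X)1_B(X)\}
\le\|L\|\{2\varepsilon+e^{2K}Q_X(B)\}.
$$

Take $B=\{g_\gamma>M\}$ and $B=\{g_\gamma<-M\}$. Both sets lie in $\{\sup_\gamma|g_\gamma|>M\}$, whose probability tends to zero as $M\to\infty$ because the sequence converges almost surely. Since $\varepsilon$ was arbitrary, the sequence is uniformly integrable. $\square$

### A.2 Z-Estimands

Let $G_t$ be either the tilt $Q^t$ or the contamination $(1-t)Q^0+t\delta_z$, with $z$ as in Condition Z. The estimating function is $m(t,\theta)$ in the first case and $(1-t)m(0,\theta)+t\,s(z,\theta)$ in the second. By Condition Z(a) and (b), as $(t,\theta)\to(0,\theta_0)$,

$$
\int s(\cdot,\theta)\,dG_t=A(\theta-\theta_0)+tb+o(|\theta-\theta_0|+|t|),\tag{4}
$$

where $b=E(s_0R)$ for the tilt and $b=s_0(z)$ for the contamination.

By Condition Z(c), we may substitute $\theta=\psi(G_t)$, which makes the left side zero. Since $A$ is non-singular, we get first $\psi(G_t)-\theta_0=O(|t|)$ and then $\{\psi(G_t)-\theta_0\}/t\to-A^{-1}b$. Hence $\mathrm{IF}=-A^{-1}s_0$ and

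$$
\mathrm{SLOPE}=-A^{-1}E(s_0R)=E(\mathrm{IF}\cdot R),
$$

which is (1). $\square$

## B Proofs for the Remarks and Examples

### B.1 Measurability of the Influence Function

A continuous linear functional on $\ell^\infty$ is a difference of two positive ones. Let $\Lambda$ be the sum of the two parts of $L$. Let $v_j(a)$ be the value of $\Lambda$ at the function $u\mapsto1(a\le u_j)$. Each $v_j$ is monotone, and

$$
|f(z)-f(z')|\le\Lambda(|\delta_z-\delta_{z'}|)\le\sum_j|v_j(z_j)-v_j(z'_j)|.
$$

So $f$ is a Lipschitz function of the Borel map $z\mapsto(v_j(z_j))_j$, and is therefore Borel. $\square$

### B.2 Sufficient Conditions for Condition Z

Assume Condition 1 of MZK. Suppose also that, near $(0,\theta_0)$,

$$
|s(z,\theta)w_\gamma(z)-s_0(z)|\le F(z)(|\gamma|+|\theta-\theta_0|),\qquad E\{F(Z)\}<\infty.
$$

For almost every $z$, the product $s(z,\theta)w_\gamma(z)$ is differentiable at $(0,\theta_0)$, with partial derivatives $s_0R$ and $\dot s$. Dominated convergence gives Condition Z(a), with $A=E\{\dot s(Z,\theta_0)\}$.

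Given parts (a) and (b), part (c) holds if each estimating equation has a unique root and is continuous in $\theta$ on a fixed neighborhood of $\theta_0$. To see this, fix $C>|A^{-1}b|$. By (4), for small $t$ the map $\theta\mapsto\theta-A^{-1}\int s(\cdot,\theta)\,dG_t$ sends the closed ball of radius $C|t|$ about $\theta_0$ into itself. Brouwer's fixed point theorem places the root in that ball. $\square$

### B.3 Proof for Example 1

For $k\ge1$ we have $E(|O|^k\mid X)\le2|X|^{-2k}e^{-1/|X|}$, which is bounded. Also, $s_0$ is bounded and $\dot s=-1$. So Condition 1 of MZK holds.

The event $O>0$ is the event $Y=1$. Its conditional probability under $Q^\gamma$ is

$$
p_\gamma(x)=\operatorname{expit}\{(\gamma-x)/x^2\}.
$$

Thus SLOPE is the limit of $\frac12\int_{-1}^1(p_\gamma-p_0)/\gamma\,dx$, whose integrand is non-negative. We split the integral at $|x|=2|\gamma|$.

On $|x|>2|\gamma|$, the mean value theorem bounds the integrand by the bounded function $x^{-2}e^{-1/(2|x|)}$. This part therefore tends to $E[p(X)\{1-p(X)\}/X^2]$, which is the right side of (1).

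On $|x|\le2|\gamma|$, the substitution $x=\gamma v$ gives

$$
\frac12\int_{-2}^2\Big|\operatorname{expit}\Big(\frac{1-v}{\gamma v^2}\Big)-\operatorname{expit}\Big(\frac{-v}{\gamma v^2}\Big)\Big|\,dv.
$$

As $\gamma\to0$ from either side, the integrand tends to $1(0<v<1)$ almost everywhere. This part tends to $1/2$. $\square$

### B.4 Proof for Example 2

By symmetry, $m(0,\theta)=-\theta$, so $\theta_0=0$. Also, $m(\gamma,0)=E_\gamma(O)=\gamma/3+o(\gamma)$. For $|o|<1$, the function $r(o,\cdot)$ is bounded, is differentiable except at two points at most, and vanishes near zero. Hence Condition 1 of MZK holds, with $\dot s(o,0)=-1$.

Under contamination at $o$, the estimating equation is $\theta=t\{o+r(o,\theta)\}$. For small $t$, its only root is $to$. Thus $\mathrm{IF}(o)=o$, and the right side of (1) is $1/3$.

Under a tilt with $\gamma>0$, the equation is $\theta=E_\gamma(O)+E_\gamma\{r(O,\theta)\}$. For $\theta\ne0$,

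$$
E_\gamma\{r(O,\theta)\}=\frac{\gamma}{|\theta|}\int_{\max(1-|\theta|,0)}^1\frac{\sinh(\gamma o)}{\sinh\gamma}\,do.
$$

This quantity lies in $(0,\gamma]$ and is continuous and decreasing in $|\theta|$. It equals $\gamma\{1+o(1)\}$ as $(\gamma,\theta)\to(0,0)$. So the root is unique, positive, and equal to $4\gamma/3+o(\gamma)$. The root is an odd function of $\gamma$, so SLOPE is $4/3$. $\square$

### B.5 Proof for Example 3

(a) Let $X$ be constant and let $O$ be uniform on $[0,1]$. Put $\psi(G)=\int_0^1o\,dG_c(o)$, where $G_c$ is the non-atomic part of $G$. This functional is linear and continuous in total variation. By the Hahn–Banach theorem, it extends to a continuous linear functional on all bounded set functions. Since $O$ is bounded, $D_\gamma$ converges in total variation, so Condition H holds in this norm.

The IF is the constant $-1/2$, which makes the right side of (1) zero. However, SLOPE is $\mathrm{Var}(O)=1/12$.

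(b) In Example 1, replace the covariate $X$ by $(X,-X)$. Mix the resulting distribution, with equal weights, with a point mass at $z^*=(0,2,2)$. The c.d.f. of every $Q^\gamma$ vanishes at all support points other than $z^*$. At $z^*$ it equals $1-Q^\gamma(O>0)$, which is differentiable at $\gamma=0$ by Section B.3. So $D_\gamma$ converges uniformly on the support.

For distributions on this support, $\psi(G)=G(O>0)$ is one minus the c.d.f. at $z^*$, and so is continuous and affine. Condition H therefore holds in the restricted norm. By Section B.3, the two sides of (1) differ by $1/4$. $\square$
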